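\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}

\title{\bf Error Analysis of the Finite Transposition Method for a Backward Stochastic Heat Equation: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of the representation formulas and, in a corrected form, the error estimates of L\"u, Wang, Wang and Zhang for the finite transposition method. We assume an $H_0^1$-valued final datum, a deterministic nonlinearity that is $\frac12$-H\"older in time and $L$-Lipschitz in the unknowns, and a time step $\tau<1/L$. We first turn the variational equation into a recursion by changing the test variable. Then we control the Laplacian by writing each coordinate of the error as a convex combination. If the martingale integrand of the $n$-dimensional Galerkin equation is $L^2$-regular on all partitions, uniformly in $n$, we obtain their estimates with $\tau$ in place of $\lambda_n^2\tau$, and without extra smoothness in the linear case. Finally, three examples show that the original hypotheses, read literally, do not suffice.
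\end{abstract}

\section{Introduction}

In this note, we are concerned with the accuracy of the finite transposition method. The method was announced by \citet{WZ11} and rests on the transposition solutions of \citet{LZ13}. \citet{LWWZ} applied it to a backward stochastic heat equation, using $n$ eigenfunctions of the Laplacian, $N$ time steps of length $\tau$, and Wiener chaos up to order $M$. Their main result, Theorem 4.3, expresses the numerical solution by conditional expectations. It also bounds its squared distance $\cE$ from the Galerkin solution by
\begin{equation}\label{old1}
\cE\le C(\varepsilon+\lambda_n^2\tau+\eta),
\end{equation}
and, for linear equations with smoother data, by
\begin{equation}\label{old2}
\cE\le C(\varepsilon+\tau).
\end{equation}
Here $\lambda_n$ is the $n$-th Dirichlet eigenvalue, $\varepsilon$ is the squared error in the final datum, and $\eta$ is the squared chaos truncation error of the nonlinear term. A proof has to overcome two obstacles:
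\begin{itemize}
\item The numerical solution is given only by a variational equation. In \citet{LWWZ}, its Hermite coefficients are computed one by one and then summed with the help of the three-term recurrence.
\item The linear part of the Galerkin equation has norm $\lambda_n$. The argument sketched in \citet{LWWZ}, which follows \citet{W16}, interpolates the numerical solution by martingale representation and estimates the Laplacian of time increments. This costs either the factor $\lambda_n^2$ or extra smoothness.
\end{itemize}

Several related results are available. For equations of a fixed finite dimension, the method is analyzed in \citet{WWZa,WWZb}, where the bound $C(\varepsilon+\tau+\eta)$ is obtained at the nodes, for large $N$ and Malliavin regular data. For Euler schemes without chaos truncation, rates independent of the spatial discretization are due to \citet{PW20} for linear equations and to \citet{LX21} for semilinear ones. The latter work is the closest to our estimate. It bounds the squared nodal error by $\tau$ plus the squared error of best piecewise constant approximation of the correction term (the martingale integrand). Its proof uses analytic semigroups, their rational approximation, and an auxiliary linear scheme.

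We remove each obstacle by one observation. For the first, we take the state of the test equation, rather than its source term, as the free variable. The variational equation then becomes a recursion, and no coefficient is computed. For the second, each coordinate of the error is a convex combination of the propagated error and a time average in which the noise cancels; see \eqref{key}. Thus a single one-step inequality treats both components of the solution, for linear and nonlinear equations alike. No semigroup estimate, auxiliary scheme or interpolating equation is needed.

The remaining tools are standard. We handle the correction term by conditional averages and orthogonality, as in \citet{Z04}, \citet{BT04} and \citet{LX21}. It is known from the deterministic theory that a square integrable time derivative suffices for the implicit Euler method \citep{R96,NSV00}, and time averages are used for forward stochastic equations in \citet{DHW22}.

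The hypotheses require care, because \emph{Theorem 4.3 of \citet{LWWZ} is false if it is read literally}. Firstly, the implicit scheme needs a restriction on the step; we use $L\tau<1$, where $L$ is the Lipschitz constant of the nonlinearity. Secondly, time regularity is assumed there for the correction term of the heat equation, but it is needed for that of the Galerkin equation. Thirdly, regularity on equal partitions alone does not give the stated rate between the nodes. In order to lose no valid case with $L\tau<1$, we prove our estimate without any assumption on time regularity. It contains two explicit extra terms, which we show to be at most $C(\cE+\tau)$. This gives necessary and sufficient conditions for \eqref{old1} and \eqref{old2}. Both hold when the Galerkin correction term is $L^2$-regular in the sense of \citet{Z04}, uniformly in $n$.

Section \ref{s2} describes the equation and the method. Section \ref{s3} contains the theorem and its proof. Section \ref{s4}, which is not used in the proof, gives a counterexample for each of the three points above.

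\section{The equation and the finite transposition space}\label{s2}

Let $W$ be a one-dimensional Brownian motion on $[0,T]$, with augmented natural filtration $\{\cF_t\}$, and let $D$ be a bounded domain with $C^2$ boundary. We consider
\begin{equation}\label{heat}
\left\{\begin{aligned}
&dz=\big(-\Delta z+F(t,x,z,Z)\big)\,dt+Z\,dW &&\text{in }[0,T)\times D,\\
&z=0 &&\text{on }[0,T)\times\partial D,\\
&z(T)=z_T &&\text{in }D,
\end{aligned}\right.
\end{equation}
under the following assumption, which is implied by (A1) of \citet{LWWZ}.

\medskip
\noindent\textbf{(A1)} $z_T\in L^2_{\cF_T}(\Omega;H_0^1(D))$. The function $F$ is deterministic and measurable, $F(\cdot,\cdot,0,0)\in L^2((0,T)\times D)$, and for some $L,K>0$,
\begin{align*}
|F(t,x,z,Z)-F(t,x,z',Z')|&\le L\big(|z-z'|+|Z-Z'|\big),\\
|F(t,x,z,Z)-F(s,x,z,Z)|&\le K|t-s|^{1/2}\big(1+|z|+|Z|\big).
\end{align*}

We write $\|\cdot\|$ for the norm of $L^2(\Omega;\R^n)$. The letter $C$ stands for constants that may depend on $T,D,F,z_T$, but not on $n,N,M$ or on the approximation of the final datum.

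Let $\{\phi_j\}$ be an orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$, and put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. In the coordinates given by $\phi_1,\dots,\phi_n$, the Galerkin equation is
\begin{equation}\label{gal}
da=\big(\Lambda a+F_n(t,a,b)\big)\,dt+b\,dW,\qquad a(T)=\big(\langle z_T,\phi_j\rangle_{L^2(D)}\big)_{j\le n},
\end{equation}
where $F_n(t,y,Y)$ consists of the first $n$ coefficients of $F(t,\cdot,\sum_j y_j\phi_j,\sum_j Y_j\phi_j)$. By (A1), we have $\int_0^T|F_n(t,0,0)|^2dt\le C$ and
\begin{equation}\label{lip}
|F_n(t,y,Y)-F_n(s,y',Y')|\le C|t-s|^{1/2}(1+|y|+|Y|)+L|y-y'|+L|Y-Y'|.
\end{equation}
As a Lipschitz equation with square integrable data, \eqref{gal} has a unique adapted solution with $a$ continuous and $\E\sup_t|a|^2+\E\int_0^T|b|^2dt<\infty$ \citep{PP90}. Set
\[
f(t)=F_n(t,a(t),b(t)),\qquad p=\Lambda a+f,
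\]
so that $da=p\,dt+b\,dW$. We need only the usual energy bound.

\begin{lemma}\label{energy}
Under {\rm(A1)}, $\int_0^T\big(\|a\|^2+\|b\|^2+\|p\|^2\big)\,dt\le C$.
\end{lemma}

\begin{proof}
Since $\Lambda\ge0$, It\^o's formula for $|a|^2$ and Young's inequality give
\[
\|a(t)\|^2+\int_t^T\|b\|^2ds\le\|a(T)\|^2+2\int_t^T\|a\|\,\|f\|\,ds
\le C+\int_t^T\Big(C\|a\|^2+\frac12\|b\|^2\Big)ds .
\]
Gronwall's inequality bounds the integrals of $\|a\|^2$ and $\|b\|^2$, and hence that of $\|f\|^2$. Since $\Lambda a=p-f$, It\^o's formula for $\langle\Lambda a,a\rangle$ gives
\[
\E\|\nabla z_T\|_{L^2(D)}^2\ge\E\langle\Lambda a(T),a(T)\rangle
\ge2\,\E\int_0^T\langle p-f,p\rangle\,dt\ge\int_0^T\big(\|p\|^2-\|f\|^2\big)\,dt.\qedhere
\]
\end{proof}

Next, fix integers $N,M\ge1$. Put $\tau=T/N$, $t_k=k\tau$, $I_k=[t_k,t_{k+1})$, $\Delta_{k+1}W=W(t_{k+1})-W(t_k)$, and
\[
R=(I+\tau\Lambda)^{-1},\qquad \E_kX=\E(X\,|\,\cF_{t_k}),\qquad J_kX=\frac1\tau\,\E_k(X\Delta_{k+1}W).
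\]
For square integrable $X$, the variables $\E_kX$ and $(J_kX)\Delta_{k+1}W$ are the projections of $X$ onto the orthogonal subspaces $L^2_{\cF_{t_k}}$ and $L^2_{\cF_{t_k}}\Delta_{k+1}W$. Therefore
\begin{equation}\label{bessel}
\|\E_kX\|^2+\tau\|J_kX\|^2\le\|X\|^2.
\end{equation}

Let $\cP_k^M$ be the space of $\R^n$-valued polynomials of degree at most $M$ in $\Delta_1W,\dots,\Delta_kW$, with $\cP_0^M=\R^n$. Let $\Gamma_M$ be the orthogonal projection onto the sum of the Wiener chaoses of orders $0,\dots,M$. Products of Hermite polynomials in $\Delta_jW/\sqrt\tau$, $j\le k$, form an orthogonal basis of the square integrable functions of these increments, and a product of total degree $m$ lies in the $m$-th chaos \citep[Section 1.1]{N06}. Hence, on such functions, $\Gamma_M$ is the orthogonal projection onto $\cP_k^M$. The trial and test space of the method is
\[
\mathbb H=\prod_{k=0}^{N-1}\big(\cP_k^M\times\cP_k^{M-1}\big).
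\]

\begin{definition}
Let $\xi\in\cP_N^M$. For $(\hat a_k,\hat b_k)_{k<N}\in\mathbb H$, put $G_k=F_n(t_{k+1},\hat a_k,\hat b_k)$. This element is a \emph{finite transposition solution} with final value $\xi$ if
\begin{equation}\label{var}
\E\langle x_N,\xi\rangle=\tau\sum_{k=0}^{N-1}\E\Big[\langle x_k,G_k\rangle+\langle u_k,\hat a_k\rangle+\langle v_k,\hat b_k\rangle\Big]
\end{equation}
for every $(u_k,v_k)_{k<N}\in\mathbb H$, where
\begin{equation}\label{test}
x_k=\tau\sum_{j\le k}(u_j-\Lambda x_j)+\sum_{j<k}v_j\Delta_{j+1}W\quad(0\le k<N),\qquad x_N=x_{N-1}+v_{N-1}\Delta_NW.
\end{equation}
We set $(\hat a(t),\hat b(t))=(\hat a_k,\hat b_k)$ for $t\in I_k$, and $\hat a(T)=\hat a_N=\xi$.
\end{definition}

\begin{remark}
This is Definition 4.2 of \citet{LWWZ}, with integrals of step processes written as sums. Our $a,b,\hat a,\hat b,\xi,\Lambda,R$ are denoted there by $a_n$, $b_n$, $a_{n,N,M}$, $b_{n,N,M-1}$, $a^\pi_{n,T}$, $-\Lambda_n$, $\Lambda_0$. For $x_0$ and $x_N$ we follow the outline in their Section 3 and their computations, so that their condition $x(0)=0$ refers to the state before the first step. Likewise, $\Lambda_0$ is the matrix defined before their Theorem 4.3; the sign in the statement of that theorem is a misprint.
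\end{remark}

\section{Representation and rate of convergence}\label{s3}

For a process $X$, write $\|X\|_k^2=\int_{I_k}\|X(t)\|^2dt$. The quantities in \eqref{old1} are
\begin{gather*}
\cE=\sup_{0\le t\le T}\|a(t)-\hat a(t)\|^2+\int_0^T\|b-\hat b\|^2dt,\\
\varepsilon=\|a(T)-\xi\|^2,\qquad\eta=\int_0^T\|(I-\Gamma_M)f\|^2dt.
\end{gather*}
Let $\cE_0$ be defined like $\cE$, with the supremum restricted to the nodes $t_0,\dots,t_N$. The conditional average $\beta_k=\tau^{-1}\E_k\int_{I_k}b\,dt$ minimizes $\|b-\beta\|_k$ among $\cF_{t_k}$-measurable variables $\beta$. We measure the time regularity of $b$ by
\[
\omega=\sum_{k=0}^{N-1}\|b-\beta_k\|_k^2,\qquad\sigma=\max_{k<N}\|b\|_k^2.
\]
We call $F$ \emph{affine} if it is affine in $(z,Z)$, with coefficients that may depend on $(t,x)$.

\begin{theorem}\label{main}
Assume {\rm(A1)} and $L\tau<1$, and let $n,M\ge1$ and $\xi\in\cP_N^M$.
\begin{enumerate}
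\item[\rm(i)] There is exactly one finite transposition solution. For $0\le k<N$ it satisfies
\begin{equation}\label{rep}
\hat a_k=\E_k\Big(R^{N-k}\xi-\tau\sum_{j=k}^{N-1}R^{j-k+1}\Gamma_MG_j\Big),\qquad
\hat b_k=\E_k\Big(\frac{\Delta_{k+1}W}{\tau}\,\hat a_{k+1}\Big).
\end{equation}
\item[\rm(ii)] Its error satisfies
\begin{equation}\label{est}
\cE_0\le C(\varepsilon+\tau+\eta+\omega),\qquad\cE\le C(\varepsilon+\tau+\eta+\omega+\sigma).
\end{equation}
If $F$ is affine, then $\eta$ can be omitted from both estimates.
\item[\rm(iii)] Conversely, $\omega\le\cE_0$ and $\sigma\le C(\cE+\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We proceed in three steps.

\medskip
\noindent\textbf{Step 1.} We first prove (i). Put $y_0=0$ and $y_{k+1}=x_k+v_k\Delta_{k+1}W$. Then \eqref{test} says that
\[
\tau u_k=(I+\tau\Lambda)x_k-y_k\quad(k<N),\qquad x_N=y_N.
\]
Since $y_{k+1}\in\cP_{k+1}^M$ whenever $(x_k,v_k)\in\cP_k^M\times\cP_k^{M-1}$, the map $(u_k,v_k)_k\mapsto(x_k,v_k)_k$ is a bijection of $\mathbb H$. Substitute for $u_k$ in \eqref{var}, and use that $\E_k$ and $\Gamma_M$ are orthogonal projections fixing $x_k$ and $v_k$. The variational equation becomes
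\[
\sum_{k=0}^{N-1}\E\Big[\big\langle x_k,(I+\tau\Lambda)\hat a_k+\tau\Gamma_MG_k-\E_k\hat a_{k+1}\big\rangle
+\tau\big\langle v_k,\hat b_k-J_k\hat a_{k+1}\big\rangle\Big]=0
\]
for all $(x_k,v_k)_k\in\mathbb H$. Write $\hat a_{k+1}=\sum_{i=0}^Mc_i(\Delta_{k+1}W)^i$ with $c_i\in\cP_k^{M-i}$. This shows that $\E_k\hat a_{k+1}\in\cP_k^M$ and, as $J_kc_0=0$, that $J_k\hat a_{k+1}\in\cP_k^{M-1}$. So each residual belongs to the space against which it is tested, and \eqref{var} is equivalent to
\begin{equation}\label{rec}
(I+\tau\Lambda)\hat a_k+\tau\Gamma_MG_k=\E_k\hat a_{k+1},\qquad\hat b_k=J_k\hat a_{k+1}\qquad(0\le k<N).
\end{equation}
Given $\hat a_{k+1}$, the second equation determines $\hat b_k$. The first says that $\hat a_k$ is a fixed point of
\[
y\mapsto R\big(\E_k\hat a_{k+1}-\tau\Gamma_MF_n(t_{k+1},y,\hat b_k)\big),
\]
which is a contraction of $\cP_k^M$ because $L\tau<1$. Backward induction gives existence and uniqueness, and iterating \eqref{rec} gives \eqref{rep}.

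\medskip
\noindent\textbf{Step 2.} Next we estimate $e_k=a(t_k)-\hat a_k$ over one step. If $F$ is affine, then $G_k\in\cP_k^M$, and we put $P=I$. Otherwise we put $P=\Gamma_M$. In both cases $\Gamma_MG_k=PG_k$. Define $d_k\ge0$ by
\[
d_k^2=\tau\big(\tau+\|a\|_k^2+\|b\|_k^2+\|p\|_k^2\big)+\|b-\beta_k\|_k^2+\|(I-P)f\|_k^2.
\]
By Lemma \ref{energy},
\begin{equation}\label{sumd}
\sum_{k=0}^{N-1}d_k^2\le C\tau+\omega+\eta,\qquad\text{without $\eta$ if $F$ is affine.}
\end{equation}

Integrate \eqref{gal} over $I_k$, apply $\E_k$, and subtract \eqref{rec}. We obtain $\E_ke_{k+1}=(I+\tau\Lambda)e_k+\tau\Lambda\rho_k+\delta_k$, where
\[
\rho_k=\frac1\tau\int_{I_k}\E_k\big(a(t)-a(t_k)\big)\,dt,\qquad\delta_k=\E_k\int_{I_k}(f-PG_k)\,dt.
\]
Since $\tau R\Lambda=I-R$, this reads
\begin{equation}\label{key}
e_k=R\,(\E_ke_{k+1}-\delta_k)+(I-R)(-\rho_k).
\end{equation}
The matrix $R$ is diagonal, with diagonal entries in $(0,1)$. Thus each coordinate of $e_k$ is a convex combination of two numbers, and its square is at most the sum of their squares. Moreover, $\E_k(a(t)-a(t_k))=\E_k\int_{t_k}^tp\,ds$, so that $\|\rho_k\|\le\sqrt\tau\|p\|_k\le d_k$. Hence
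\begin{equation}\label{convex}
\|e_k\|^2\le\big(\|\E_ke_{k+1}\|+\|\delta_k\|\big)^2+d_k^2.
\end{equation}
The matrix $\Lambda$ plays no further role.

It remains to bound $\delta_k$. From $da=p\,dt+b\,dW$, It\^o's isometry and \eqref{rec},
\begin{gather}
\|a(t)-\hat a_k\|\le\|e_k\|+\sqrt\tau\|p\|_k+\|b\|_k\qquad(t\in I_k),\label{point}\\
\hat b_k+J_ke_{k+1}=J_ka(t_{k+1})=\beta_k+J_k\int_{I_k}p\,dt.\notag
\end{gather}
By \eqref{bessel}, $\sqrt\tau\|J_k\int_{I_k}p\,dt\|\le\sqrt\tau\|p\|_k\le d_k$. Consequently,
\begin{equation}\label{local}
\|a-\hat a_k\|_k\le\sqrt\tau\|e_k\|+Cd_k,\qquad\|b-\hat b_k\|_k\le\sqrt\tau\|J_ke_{k+1}\|+2d_k.
\end{equation}
Writing $f-PG_k=(I-P)f+P(f-G_k)$, and using \eqref{lip} and \eqref{local}, we find
\begin{equation}\label{delta}
\|\delta_k\|\le\sqrt\tau\big(d_k+\|f-G_k\|_k\big)\le L\tau\|e_k\|+L\tau\|J_ke_{k+1}\|+C\sqrt\tau\,d_k.
\end{equation}

\medskip
\noindent\textbf{Step 3.} Finally, we prove (ii) and (iii). Insert \eqref{delta} into \eqref{convex}, and move $L\tau\|e_k\|$ to the left by the triangle inequality in $\R^2$. The Cauchy--Schwarz inequality with the vector $(1,L\sqrt{2\tau},\sqrt\tau)$ then gives
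\begin{align*}
(1-L\tau)^2\|e_k\|^2&\le\big(\|\E_ke_{k+1}\|+L\tau\|J_ke_{k+1}\|+C\sqrt\tau\,d_k\big)^2+d_k^2\\
&\le(1+2L^2\tau+\tau)\Big(\|\E_ke_{k+1}\|^2+\frac\tau2\|J_ke_{k+1}\|^2+Cd_k^2\Big).
\end{align*}
By \eqref{bessel}, it follows that
\[
\|e_k\|^2\le q\Big(\|e_{k+1}\|^2-\frac\tau2\|J_ke_{k+1}\|^2+Cd_k^2\Big),\qquad q=\frac{1+2L^2\tau+\tau}{(1-L\tau)^2}\ge1.
\]
The numbers $q^N$ converge as $N\to\infty$, so they are bounded over all integers $N>LT$. Multiplying by $q^k$ and telescoping, we arrive at
\[
\max_{k\le N}\|e_k\|^2+\tau\sum_{k=0}^{N-1}\|J_ke_{k+1}\|^2\le C\Big(\varepsilon+\sum_{k=0}^{N-1}d_k^2\Big).
\]
Together with \eqref{sumd} and \eqref{local}, this is the bound for $\cE_0$. The bound for $\cE$ then follows from \eqref{point} and Lemma \ref{energy}.

As for (iii), $\omega\le\cE_0$ by the minimizing property of $\beta_k$. For $t\in I_k$,
\[
\int_{t_k}^tb\,dW=(a(t)-\hat a_k)-e_k-\int_{t_k}^tp\,ds.
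\]
Taking norms and letting $t\uparrow t_{k+1}$ gives $\|b\|_k\le2\sqrt{\cE}+C\sqrt\tau$.
\end{proof}

To obtain a rate, we use the $L^2$-regularity of \citet{Z04}. For an adapted process $X$ and a partition $0=s_0<\dots<s_m=T$, it is the inequality
\begin{equation}\label{reg}
\sum_{i=0}^{m-1}\E\int_{s_i}^{s_{i+1}}\big(|X(t)-X(s_i)|^2+|X(t)-X(s_{i+1})|^2\big)\,dt\le C\max_i(s_{i+1}-s_i),
\end{equation}
with $C$ independent of the partition.

\medskip
\noindent\textbf{(A2)} Inequality \eqref{reg} holds for $X=b$ and all partitions, with $C$ independent of $n$.

\begin{corollary}
Assume {\rm(A1)}, {\rm(A2)} and $L\tau<1$. Then
\[
\cE\le C(\varepsilon+\tau+\eta),\qquad\text{and}\qquad\cE\le C(\varepsilon+\tau)\quad\text{if $F$ is affine}.
\]
In particular, \eqref{old1} holds, and so does \eqref{old2} for affine $F$. If {\rm(A2)} is assumed only for the partition $\{t_k\}$, the same bounds hold for $\cE_0$.
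\end{corollary}

\begin{proof}
The partition $\{t_k\}$ gives $\omega\le\sum_k\|b-b(t_k)\|_k^2\le C\tau$. For $0<s<T$, the partition $\{0,s,T\}$ gives $\int_0^T\|b(t)-b(s)\|^2dt\le C$. Hence $\|b(s)\|\le C$ by Lemma \ref{energy}, and $\sigma\le C\tau$. Now apply \eqref{est}, and note that $\tau\le\lambda_1^{-2}\lambda_n^2\tau$.
\end{proof}

\begin{remark}
Assume (A1) and $L\tau<1$. By Theorem \ref{main}, (ii) and (iii), the estimate \eqref{old1} holds along a family of discretizations if and only if $\omega+\sigma\le C(\varepsilon+\lambda_n^2\tau+\eta)$ along it. For affine $F$, \eqref{old2} holds if and only if $\omega+\sigma\le C(\varepsilon+\tau)$. The additional spatial smoothness of $z_T$ and $F(\cdot,\cdot,0,0)$ required in \citet{LWWZ} is not needed.
\end{remark}

\begin{remark}\label{literal}
The regularity hypothesis printed in \citet{LWWZ} is \eqref{reg} for $X=Z$, in the norm of $L^2(D)$, on equal partitions. We refer to it as (A2)$_0$. Put $Z_n=\sum_{j\le n}b^{(j)}\phi_j$, where $b^{(j)}$ are the coordinates of $b$. Comparing $b$ on $I_k$ with the first $n$ coefficients of $Z(t_k)$, we see that (A2)$_0$ gives $\omega\le C\tau+2\,\E\int_0^T\|Z-Z_n\|_{L^2(D)}^2dt$. Thus (A1), (A2)$_0$ and $L\tau<1$ imply
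\[
\cE_0\le C\Big(\varepsilon+\tau+\eta+\E\int_0^T\|Z-Z_n\|_{L^2(D)}^2dt\Big),
\]
again without $\eta$ for affine $F$. The last term is a spatial error, which is added anyway when the numerical solution is compared with $(z,Z)$.
\end{remark}

\section{Three examples on the hypotheses}\label{s4}

In this section, $T=1$, $D=(0,\pi)$, $\phi_j=\sqrt{2/\pi}\,\sin jx$, $\lambda_j=j^2$ and $n=1$. In each example $F$ is linear, $z_T$ takes values in the span of $\phi_1,\phi_2,\phi_3$, and (A1) and (A2)$_0$ hold. So all the printed hypotheses of \citet[Theorem 4.3]{LWWZ} are met. Nevertheless, both \eqref{old1} and \eqref{old2} fail.

\begin{example}[The time step]
Fix $N$, and take $F=-(1+1/\tau)z$, $z_T=0$ and $\xi=0$. The exact solution vanishes. The equivalence of \eqref{var} and \eqref{rec} holds for every $\tau$, and \eqref{rec} is satisfied by an arbitrary $\hat a_0\in\R$, with all the other unknowns equal to zero. Thus uniqueness fails and $\cE$ is arbitrarily large. Here $L\tau=1+\tau$, so the number $1$ in the condition $L\tau<1$ cannot be replaced by a larger one.
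\end{example}

\begin{example}[Regularity of $Z$ does not pass to $b$]
Take $F=2Z\cos x$, and note that $2\phi_1\cos x=\phi_2$ and $2\phi_2\cos x=\phi_1+\phi_3$. Let $\zeta$ be an adapted square integrable process that vanishes on $[\frac12,1]$. Put $Y(t)=\int_0^t(\e^{1-s}-1)^{-1}\zeta(s)\,dW(s)$, and solve, with zero initial values,
\[
dy_1=(y_1+Y)\,dt,\qquad dy_2=4y_2\,dt+Y\,dW,\qquad dy_3=(9y_3+Y)\,dt.
\]
Then $z=\sum_{j\le3}y_j\phi_j$ and $Z=Y\phi_2$ solve \eqref{heat} with $z_T=z(1)$. Since $Y$ is a martingale, the left side of \eqref{reg} for $Z$ and $\{t_k\}$ equals $\tau\|Y(1)\|^2$. So (A2)$_0$ holds. In the Galerkin equation, $F_1=0$ and
\[
a(1)=y_1(1)=\int_0^1\e^{1-t}Y(t)\,dt=\int_0^1\zeta\,dW.
\]
Hence $\eta=0$ and $b(t)=\e^{t-1}\zeta(t)$.

Now let $N_i=2^{2^i}$ and choose
\[
\zeta=\sum_{i\ge0}\zeta_i,\qquad
\zeta_i(t)=N_i^{1/4}\Big(W(t)-W\big(\lfloor N_it\rfloor/N_i\big)\Big)\chi_{[0,1/2)}(t).
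\]
The norm of $\zeta_i$ in $L^2((0,1)\times\Omega)$ is $\frac12N_i^{-1/4}$. Take $N=N_j$, $M=2$ and $\xi=\sum_{i\le j}\int_0^1\zeta_i\,dW$. The grids are nested, so $\xi$ is a quadratic polynomial in $\Delta_1W,\dots,\Delta_NW$. Moreover,
\[
\varepsilon\le\Big(\frac12\sum_{i>j}N_i^{-1/4}\Big)^2\le C\tau.
\]
On the other hand, for $t\in I_k\subset[0,\frac12)$, the variable $\zeta(t)$ is the Wiener integral of a deterministic function that is at least $N^{1/4}$ on $[t_k,t]$. Its squared distance from the $\cF_{t_k}$-measurable variables is therefore at least $N^{1/2}(t-t_k)$. Integration gives $\cE\ge\cE_0\ge\omega\ge\sqrt\tau/(4\e^2)$, whereas the right sides of \eqref{old1} and \eqref{old2} are $O(\tau)$ as $j\to\infty$.
\end{example}

\begin{example}[Equal partitions do not suffice between the nodes]
Let $F=0$, $t_*=1/\sqrt2$, and $g(t)=\log\log(\e/|t-t_*|)$ for $t\ne t_*$. Take $z_T=\phi_1\int_0^1\e^{1-s}g(s)\,dW(s)$. Then $Z=g\phi_1$, $b=g$ and $\eta=0$.

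We check \eqref{reg} for $g$ on equal partitions with $N\ge2$. Since $|g'(t)|\le1/|t-t_*|$, the oscillation of $g$ is at most $1/m$ on an interval $I_k$ at distance at least $m\tau$ from $t_*$. The intervals at distance at least $\tau$ thus contribute at most $C\tau\sum_{m\ge1}m^{-2}$. On the remaining ones, at most three in number, we compare $g$ with $c=\log\log(\e N/2)$. There
\[
0\le g(t)-c\le\log\frac{2\tau}{|t-t_*|},
\]
so the integral of $(g-c)^2$ over them is at most $C\tau$. Since $|2k^2-N^2|\ge1$, every node satisfies $|t_k-t_*|\ge1/(4N^2)$. At the endpoints of these intervals we therefore have
\[
0\le g(t_k)-c\le\log\frac{\log(4\e N^2)}{\log(\e N/2)}\le C.
\]
Thus \eqref{reg} holds on equal partitions, for both $Z$ and $b$.

With $M=1$ and $\xi=\sum_{k<N}\e^{1-t_k}g(t_k)\Delta_{k+1}W$, it follows that $\varepsilon\le C\tau$. But the interval containing $t_*$ gives $\sigma\ge\tau(\log\log(\e N))^2$. By Theorem \ref{main}(iii), $\cE/\tau\to\infty$ as $N\to\infty$.
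\end{example}

\end{document}
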